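# Equivalence and Minimal Realization of Uncertain Linear Systems with Hard Integral Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when two uncertain linear systems have the same set of input-output trajectories, and how few states can produce that set. The systems are well posed, evolve in continuous time and start at rest. Each uncertainty block has gain at most one on every interval $[0,t]$. For models with one block that satisfy a small gain condition, we prove a state space isomorphism theorem. It yields a Kalman decomposition that is minimal among one-block models, and an efficient equivalence test. For structured uncertainty, with direct feedthrough between blocks allowed, we prove that no such algorithms exist, even for robustly stable models. With five blocks, equivalence to one fixed first order model is undecidable. With seven blocks, it is undecidable whether any equivalent model has at most one state.

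## 1 Introduction

The Kalman decomposition settles the problem of exact model reduction for linear systems [1]. It removes the uncontrollable and unobservable states, and the state space isomorphism theorem shows that the resulting model is minimal and essentially unique. This paper asks how much of this theory survives for uncertain systems.

One established theory compares two linear fractional models at each value of a common uncertainty $\Delta$. For noncommuting uncertainties, minimality in this sense is well understood [2–4]. An uncertain model, however, is used as a description of a *set* of possible trajectories. Two models can describe the same set although their uncertainties differ in size, number and meaning. Equivalence in this behavioural sense was studied by Petersen and Willems [5], who gave a frequency domain inclusion condition, and by Petersen [6].

Our starting point is Petersen's paper [7]. It gives a Kalman decomposition for systems with one integral quadratic constraint (IQC), and uses it to remove states without changing the input-output behaviour. It does not show that the reduced model is minimal, and it proposes multiple IQCs as a topic for further research.

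We address both issues for hard IQCs with zero initial state. These constraints are imposed on every interval $[0,t]$, and they describe exactly the causal, possibly time-varying, uncertainties of gain at most one. The constraint in [7] is a relaxation of this one: it is averaged, has an offset, and is imposed on a fixed interval. We also allow direct feedthrough from uncertainty inputs to uncertainty outputs.

For one block, we show that the behaviour on an arbitrarily short interval determines a certain part of the model, its *core*, up to a scaling and constant orthogonal transformations (Theorem 1). The only exception is when the uncertainty has no effect on the output. Under a small gain condition, this gives the least order of an equivalent one-block model (Theorem 2). The decomposition of [7] misses exactly one kind of redundancy, which cannot occur for scalar uncertainty.

For structured uncertainty, we show that equivalence is undecidable with five blocks and that the minimal order is uncomputable with seven (Theorem 3 and Corollary 1). If the number of blocks is unrestricted, no algorithm can even guarantee an equivalent model whose order is bounded by a function of the minimal order. Thus every computable extension of the Kalman decomposition to this class must sometimes return a model that is far from minimal. To our knowledge, these results are new.

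The multipliers in our proofs come from the S-procedure [8]. The encoding of integers by a sine penalty is due to Richardson [9]. Related undecidability results for matrix products, matrix exponentials and switched systems appear in [10–12], but are not used here.

Section 2 formulates the problem, and Section 3 recalls two existing results. Sections 4–6 treat one block, and Sections 7 and 8 treat structured uncertainty. Section 9 gives examples and Section 10 concludes.

## 2 Problem Formulation

An *uncertain model* of order $n$ with $k$ blocks is a real system

$$
\begin{aligned}
\dot x&=Ax+B_1u+B_2\xi,\qquad x(0)=0\in\mathbf R^n,\\
z&=C_1x+D_1u+D\xi,\\
y&=C_2x+D_0u+D_2\xi,
\end{aligned}\tag{1}
$$

with partitions $\xi=(\xi_1,\dots,\xi_k)$ and $z=(z_1,\dots,z_k)$. Signals are locally square integrable, $|\cdot|$ is the Euclidean norm, and a prime denotes transposition. We write

$$
\begin{bmatrix}y\\ z\end{bmatrix}=M\begin{bmatrix}u\\ \xi\end{bmatrix},\qquad M=\begin{bmatrix}P&G\\ H&K\end{bmatrix},
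$$

using the same letter for a transfer function and its causal operator.

*Hard Integral Quadratic Constraints.* A trajectory is *admissible* if

$$
S_j(t):=\int_0^t\big(|z_j|^2-|\xi_j|^2\big)\,ds\ge0\qquad\text{for all }t\ge0,\quad j=1,\dots,k.\tag{2}
$$

A *scaling* multiplies each pair $(\xi_j,z_j)$ by a positive constant. All models are assumed to be *well posed*, meaning that $\|D\|<1$ after some scaling. A model is *robustly stable* if $A$ is Hurwitz and $\|K\|_\infty<1$ after some scaling.

**Definition 1.** The *behaviour* $\mathcal B$ is the set of pairs $(u,y)$ that occur in admissible trajectories. Its set of restrictions to $[0,T]$ is denoted $\mathcal B_T$. Two models are *equivalent* if their behaviours are equal.

A trajectory that is admissible on $[0,T]$ can always be extended by setting $\xi=0$ after $T$.

*Unstructured Uncertainty.* Let $k=1$. The *small gain condition* is that $K$ has norm at most one on every $\mathbf L_2[0,T]$. Equivalently, $S_1(t)\le0$ for every $t$ and every $\xi$ when $u=0$. It is implied by robust stability.

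A standard loop shift removes $D$. Take Cholesky factorizations $(I-DD')^{-1}=L_1'L_1$ and $I-D'D=L_2'L_2$, and put $w=C_1x+D_1u$. Then

$$
|z|^2-|\xi|^2=|L_1w|^2-|L_2\xi-(L_2')^{-1}D'w|^2 .
$$

Taking the two vectors on the right as the new $z$ and $\xi$ preserves the behaviour, all dimensions and the small gain condition. **For one-block models we therefore assume $D=0$.** Such a model is *nondegenerate* if $G\not\equiv0$ and $H\not\equiv0$.

**Definition 2.** Let $(\mathcal Z,\Xi)$ be the smallest pair of subspaces of the $z$-space and the $\xi$-space such that, for all large real $s$,

$$
\operatorname{im}H(s)\subset\mathcal Z,\quad \operatorname{im}G(s)'\subset\Xi,\quad K(s)\Xi\subset\mathcal Z,\quad K(s)'\mathcal Z\subset\Xi .
$$

Relative to $\mathcal Z\oplus\mathcal Z^\perp$ and $\Xi\oplus\Xi^\perp$, we have

$$
M=\begin{bmatrix}P&G_c&0\\ H_c&K_c&0\\ 0&0&K_h\end{bmatrix}.\tag{3}
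$$

The upper left two-by-two block matrix is the *core* $M_c$.

## 3 Existing Results

Besides classical linear realization theory, we use the following two results.

**Causal interpolation** (Lance [13]). If $\xi,z\in\mathbf L_2[0,T]$ satisfy $\int_0^t|\xi|^2\le\int_0^t|z|^2$ for all $t\le T$, then $\xi=\Delta z$ for some causal linear operator $\Delta$ with $\|\Delta\|\le1$.

The real, rectangular version stated here follows from the complex, square version by padding with zeros and taking real parts.

**Hilbert's tenth problem** (Davis, Putnam, Robinson and Matiyasevich; see [14]). No algorithm decides whether a polynomial with integer coefficients has a zero with all coordinates in $\mathbf N=\{0,1,\dots\}$.

## 4 Preliminary Results on Unstructured Uncertainty

In this section we consider two nondegenerate one-block models with $\mathcal B_T=\tilde{\mathcal B}_T$. Tildes refer to the second model. The operators $K$ and $\tilde K$ on $\mathbf L_2[0,T]$ are compact. By decreasing $T$, we may assume that their norms are less than $1/4$.

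### 4.1 Recovering the Lagrangian from the Behaviour

A *multiplier* is a nonincreasing positive function $\tau$ on $[0,T]$. Define

$$
\Phi_\tau(u,\eta)=\sup_{\xi}\Big\{2\langle\eta,y\rangle+\int_0^T\tau\big(|z|^2-|\xi|^2\big)dt\Big\},
$$

where $y=Pu+G\xi$, $z=Hu+K\xi$, and $\xi$ is unconstrained. A multiplier is a positive mixture of indicators of initial intervals. Hence

$$
2\langle\eta,y\rangle\le\Phi_\tau(u,\eta)\qquad\text{for }(u,y)\in\mathcal B_T.\tag{4}
$$

For the same reason, causality gives $K^*\tau K\le\tau/16$. The supremum is therefore attained at the unique solution of $\tau\xi=G^*\eta+K^*\tau z$. Put

$$
f=\begin{bmatrix}Hu\\ G^*\eta\end{bmatrix},\qquad \mathcal K=\begin{bmatrix}0&K\\ K^*&0\end{bmatrix},\qquad \Theta=\begin{bmatrix}\tau I&0\\0&\tau^{-1}I\end{bmatrix}.
$$

The maximizer satisfies $(z,\tau\xi)=(I-\mathcal K\Theta)^{-1}f$, and substitution gives

$$
\Phi_\tau(u,\eta)=2\langle\eta,Pu\rangle+\langle f,\Theta(I-\mathcal K\Theta)^{-1}f\rangle .\tag{5}
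$$

The operator in the last term differs from $\Theta$ by a compact operator.

**Lemma 1.** *There is a constant $c>0$ such that $\Phi_\tau=\tilde\Phi_{c\tau}$ for every multiplier $\tau$.*

*Proof.* We add rapid oscillations that change $S_1$ by prescribed amounts. Let $H_0s^{-p}$ and $G_0s^{-q}$ be the leading terms of $H$ and $G$ at infinity, and similarly for the second model. Choose $u_0,\eta_0$ with

$$
|H_0u_0|=|G_0'\eta_0|=1,\qquad \tilde H_0u_0\ne0,\qquad\tilde G_0'\eta_0\neq0 .
$$

If $\tilde p\ge p$, let $\alpha=\lim_{s\to\infty}|s^p\tilde H(s)u_0|^2$. If $\tilde q\ge q$, let $\beta=\lim_{s\to\infty}|s^q\tilde G(s)'\eta_0|^2$.

**Claim.** Let $u,\xi,\eta$ and the scalar functions $a,b,e$ be in $\mathbf L_2[0,T]$. Let $y,z$ be the outputs of the first model, and suppose that

$$
\int_0^t\big(|z|^2-|\xi|^2+a^2-e^2\big)\ge0\qquad\text{for all }t\le T.\tag{6}
$$

If $\tilde p\ge p$ and $\tilde q\ge q$, then for every multiplier $\sigma$,

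$$
2\langle\eta,y\rangle+2\int_0^Tbe\le\tilde\Phi_\sigma(u,\eta)+\int_0^T\big(\alpha\sigma a^2+\beta b^2/\sigma\big).\tag{7}
$$

If $b=0$, the assumption $\tilde q\ge q$ is not needed and the term in $\beta$ is omitted.

To prove the claim, first suppose that all six functions are in $C_c^\infty(0,T)$, that $\xi$ and $e$ vanish on some $[0,t_0]$, and that (6) is strict on $[t_0,T]$. Define

$$
u_\omega=\Big(\frac d{dt}\Big)^p\big[\sqrt2\,a\cos\omega t\big]u_0,\qquad
\eta_\omega=\Big(-\frac d{dt}\Big)^q\big[\sqrt2\,b\cos2\omega t\big]\eta_0,
$$

and $\xi_\omega=\sqrt2\,e\cos(2\omega t)\,G_0'\eta_0$. Strictly proper operators are compact. Hence, in $\mathbf L_2$ as $\omega\to\infty$,

$$
Hu_\omega=\sqrt2\,a\cos(\omega t)H_0u_0+o(1),\quad G^*\eta_\omega=\sqrt2\,b\cos(2\omega t)G_0'\eta_0+o(1),\quad K\xi_\omega=o(1).
$$

The first two formulas also hold for the second model, with constant vectors of squared norms $\alpha$ and $\beta$.

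Furthermore, $\langle\eta+\eta_\omega,P(u+u_\omega)\rangle\to\langle\eta,Pu\rangle$, and likewise for $\tilde P$. Indeed, for each fixed convolution lag, every extra term integrates a smooth compactly supported amplitude against an oscillation of frequency $\omega$, $2\omega$ or $3\omega$. Repeated integration by parts gives decay faster than any power of $\omega$, uniformly in the lag. The feedthrough term is the case of zero lag.

For the inputs $u+u_\omega$ and $\xi+\xi_\omega$, the function $S_1$ converges uniformly to the left side of (6). It is also nonnegative on $[0,t_0]$. Thus this trajectory is admissible for large $\omega$, and its input-output pair lies in $\tilde{\mathcal B}_T$. Apply (4) to the second model with $\eta+\eta_\omega$. Passing to the limit with the help of (5) gives (7).

For general data, approximate the six functions by elements of $C_c^\infty(0,T)$, so that (6) fails by at most $\epsilon$. The approximants vanish on some $[0,t_0]$. Add to $a$ a smooth function supported in $(0,t_0)$ with squared norm $2\epsilon$. The preceding case applies, and both sides of (7) are continuous in $\mathbf L_2$. This proves the claim.

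If $\tilde p>p$, then $\alpha=0$. Take $u=0$, $b=e=0$, $a=|\xi|$ and $\sigma$ constant. Then (7) gives $2\langle\eta,G\xi\rangle\le\tilde\Phi_1(0,\eta)/\sigma$. Letting $\sigma\to\infty$ forces $G\equiv0$, a contradiction. By symmetry, $p=\tilde p$.

Now suppose $\tilde q\ge q$, as we may by symmetry. Take $u,\xi,\eta$ zero and $a=b=e=1$. Then $2\le\alpha\sigma+\beta/\sigma$ for all constants $\sigma>0$, so $\alpha\beta\ge1$. In particular, $\beta>0$ and $q=\tilde q$. Interchanging the models and renormalizing $u_0,\eta_0$ replaces $\alpha,\beta$ by their reciprocals. Hence $\alpha\beta=1$.

Put $c=\beta$. For arbitrary $u,\xi,\eta$, take

$$
a=|\xi|,\qquad e=|z|,\qquad b=\tau|z|,\qquad\sigma=c\tau .
$$

Condition (6) holds with equality, and (7) becomes

$$
2\langle\eta,y\rangle+\int_0^T\tau\big(|z|^2-|\xi|^2\big)\le\tilde\Phi_{c\tau}(u,\eta).
$$

Thus $\Phi_\tau\le\tilde\Phi_{c\tau}$. Interchanging the models gives the reverse inequality. $\Box$

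### 4.2 Recovering the Core from the Lagrangian

For all real $r$, define

$$
\mathsf h(r)=D_1+\int_0^rC_1e^{As}B_1ds,\qquad \mathsf g(r)=D_2'+\int_0^rB_2'e^{A's}C_2'ds,\qquad \mathsf k(r)=C_1e^{Ar}B_2 .
$$

A *word* is a vector obtained from some $\mathsf h(r_0)u_0$ or $\mathsf g(r_0)\eta_0$ in finitely many steps. Each step applies some $\mathsf k(r_i)'$ to a vector in the $z$-space, or some $\mathsf k(r_i)$ to a vector in the $\xi$-space. By Definition 2, the words in these two spaces span $\mathcal Z$ and $\Xi$. The same recipe gives a corresponding word of the second model.

**Lemma 2.** *Suppose that $\Phi_\tau=\tilde\Phi_\tau$ for every multiplier. Then $P=\tilde P$, and any two words in the same space have the same inner product as the corresponding words of the second model.*

*Proof.* We first make the two weights in $\Theta$ independent. For $\Theta=\operatorname{diag}(\theta_1I,\theta_2I)$ with $|\theta_i(t)|<4$, put

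$$
J(\theta_1,\theta_2)=2\langle\eta,Pu\rangle+\sum_{N\ge1}\langle f,\Theta(\mathcal K\Theta)^{N-1}f\rangle .
$$

The series converges geometrically. By (5), $J=\tilde J$ at $(\tau,1/\tau)$ for every nonincreasing step function $\tau$ with values in $(1/4,4)$. On a fixed partition, both sides are analytic in the values of $\tau$. The equality therefore holds without monotonicity.

Let $(\theta_1,\theta_2)$ be a step function with values in the convex hull of $\{(s,1/s):1/2\le s\le2\}$. It is a weak-* limit of pairs $(\tau_l,1/\tau_l)$, where the $\tau_l$ are rapidly oscillating step functions with values in $[1/2,2]$. Since $\mathcal K$ is compact, induction on $N$ shows that $(\mathcal K\Theta_l)^Nf\to(\mathcal K\Theta)^Nf$ in norm. Hence $J=\tilde J$ at $(\theta_1,\theta_2)$.

The convex hull has nonempty interior. By analyticity again, $J=\tilde J$ for all step functions with values in $(-4,4)^2$. Comparing homogeneous terms and polarizing in $(u,\eta)$ gives $P=\tilde P$ and

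$$
\langle f^1,\Theta(\mathcal K\Theta)^{N-1}f^2\rangle=\langle\tilde f^1,\Theta(\tilde{\mathcal K}\Theta)^{N-1}\tilde f^2\rangle\tag{8}
$$

for all $N\ge1$ and any two test pairs $(u,\eta)$.

We use the test pairs $(u_0\mathbf 1_{t>s},0)$ and $(0,\eta_0\mathbf 1_{t<s})$. They give, respectively,

$$
f(t)=\big(\mathsf h(t-s)u_0\mathbf 1_{t>s},\,0\big),\qquad f(t)=\big(0,\,\mathsf g(s-t)\eta_0\mathbf 1_{t<s}\big).
$$

Let the two tests in (8) have jump times $t_0$ and $t_{N+1}$. Take $\Theta=\sum_{i=1}^N\epsilon_i\phi_i(t)E_i$, where the $\phi_i$ are arbitrary step functions and each $E_i$ is the projection onto either the $z$-space or the $\xi$-space. Comparing coefficients of $\epsilon_1\cdots\epsilon_N$ gives

$$
\sum_\pi(F_\pi-\tilde F_\pi)\chi_\pi=0\tag{9}
$$

at all points $(t_0,\dots,t_{N+1})\in(0,T)^{N+2}$ with distinct coordinates. Here $\pi$ ranges over the paths $0,\pi(1),\dots,\pi(N),N+1$ that visit each label once. The entire function $F_\pi$ is the product of the kernels $\mathsf h,\mathsf g,\mathsf k$ and their transposes along the path, and is zero if the projections do not match. The function $\chi_\pi$ has one factor for each edge $\{i,j\}$ of the path. This factor is $\mathbf 1_{t_i>t_j}$ or $\mathbf 1_{t_i<t_j}$, and the choice depends only on the edge.

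Fix a label $j\in\{1,\dots,N\}$ and all variables except $t_0$. On the intervals immediately to the left and right of $t_j$, the sum (9) agrees with two entire functions of $t_0$. Both must vanish identically. Up to sign, their difference is the sum over paths with $\pi(1)=j$, with the first indicator removed.

In this smaller sum, $t_j$ occurs in just one indicator of each path. We can therefore repeat the argument with $t_j$ to select $\pi(2)$, and so on. It follows that $F_\pi=\tilde F_\pi$ for every $\pi$.

The time differences along a path are independent real variables. Hence every inner product of two words is a value of some $F_\pi$. $\Box$

## 5 Main Result on Unstructured Uncertainty

**Theorem 1.** *For two nondegenerate one-block models with $D=0$, the following statements are equivalent.*

*(a) $\mathcal B_T=\tilde{\mathcal B}_T$ for some $T>0$.*

*(b) There are $\lambda>0$ and orthogonal isomorphisms $U:\mathcal Z\to\tilde{\mathcal Z}$ and $V:\Xi\to\tilde\Xi$ such that*

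$$
\tilde P=P,\qquad\tilde H_c=\lambda UH_c,\qquad\tilde G_c=\lambda^{-1}G_cV',\qquad\tilde K_c=UK_cV'.
$$

*If both models satisfy the small gain condition, these statements are also equivalent to $\mathcal B=\tilde{\mathcal B}$.*

*Proof.* Suppose (a) holds. By Lemma 1, scaling the second model by $\sqrt c$ gives $\Phi_\tau=\tilde\Phi_\tau$. By Lemma 2, $P=\tilde P$, and the correspondence between words extends to well-defined surjective linear isometries $U$ and $V$. By construction,

$$
\tilde{\mathsf h}=U\mathsf h,\qquad\tilde{\mathsf g}=V\mathsf g,\qquad\tilde{\mathsf k}V=U\mathsf k\ \text{ on }\Xi .
$$

Undoing the scaling gives (b).

Conversely, (b) implies that the two cores, regarded as uncertain models, have the same behaviour. Suppose $\|K_h\|\le1$ on $\mathbf L_2[0,T]$. By (3), replacing the component of $\xi$ in $\Xi^\perp$ by zero leaves $y$ unchanged and does not decrease $S_1(t)$ for any $t\le T$. The model and its core then have the same $\mathcal B_T$. The norm bound holds for small $T$ because $K_h$ is strictly proper. Under the small gain condition it holds for all $T$. $\Box$

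## 6 A Minimal Kalman Decomposition

The core can be computed as follows. Given subspaces $\mathcal Z$ and $\Xi$, put

$$
\mathcal C=\sum_{j<n}A^j(\operatorname{im}B_1+B_2\Xi),\qquad\mathcal O=\sum_{j<n}(A')^j(\operatorname{im}C_2'+C_1'\mathcal Z).
$$

The conditions in Definition 2 say that $\operatorname{im}D_1+C_1\mathcal C\subset\mathcal Z$ and $\operatorname{im}D_2'+B_2'\mathcal O\subset\Xi$. Start from the zero subspaces and repeat

$$
\mathcal Z\leftarrow\operatorname{im}D_1+C_1\mathcal C,\qquad\Xi\leftarrow\operatorname{im}D_2'+B_2'\mathcal O,\tag{10}
$$

updating $\mathcal C$ and $\mathcal O$ each time. The subspaces increase, and reach those of Definition 2 within $\dim z+\dim\xi$ rounds. The *reduced model* is obtained by restricting $\xi$ to $\Xi$, projecting $z$ onto $\mathcal Z$, and passing to the state space $\mathcal C/(\mathcal C\cap\mathcal O^\perp)$.

**Theorem 2.** *Consider a one-block model with $D=0$ that satisfies the small gain condition.*

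*(i) If it is degenerate, the least order of an equivalent one-block model is the McMillan degree of $P$.*

*(ii) If it is nondegenerate, that least order is*

$$
n_*=\dim\mathcal C-\dim(\mathcal C\cap\mathcal O^\perp).
$$

*The reduced model is equivalent to the original, and simultaneously minimizes the dimensions of $x$, $z$ and $\xi$ among equivalent one-block models. Any equivalent one-block model with $D=0$ and these three dimensions differs from it only by a state transformation, a scaling, and orthogonal transformations of $z$ and $\xi$.*

*(iii) The reduced model can be computed, and the equivalence of two such small gain models can be tested, with polynomially many arithmetic operations, comparisons and square roots.*

*Proof.* If $G\equiv0$, the behaviour is the graph of $P$. If $H\equiv0$, admissibility gives $\int_0^t|\xi|^2\le C\int_0^t\int_0^s|\xi|^2$ on each bounded interval. Gronwall's inequality gives $\xi=0$, so the behaviour is again the graph of $P$.

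The behaviour of a nondegenerate model is not a graph. To see this, choose $u$ with $Hu\ne0$ on $[0,1]$. Every sufficiently small $\xi$ supported in $[1,2]$ is then admissible, and some such $\xi$ has $G\xi\ne0$. Thus equivalence preserves degeneracy, and (i) follows.

By classical realization theory, the reduced model is a minimal realization of $M_c$. It is equivalent to the original by the proof of Theorem 1. That theorem also shows that every equivalent one-block model has a core related to $M_c$ by (b). Its three dimensions are therefore at least $n_*$, $\dim\mathcal Z$ and $\dim\Xi$. If all three bounds are attained, the model is a minimal realization of its core. The classical state space isomorphism theorem now proves (ii).

The reduction uses only polynomially many linear algebra steps. To test equivalence, first check degeneracy and the identity $P=\tilde P$. In the nondegenerate case, (b) forces $\lambda$ to be the ratio of the Frobenius norms of $\tilde H_0$ and $H_0$. Scale so that $\lambda=1$, and apply (10) to the model with blocks

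$$
\begin{bmatrix}H\\ \tilde H\end{bmatrix},\qquad\begin{bmatrix}G&\tilde G\end{bmatrix},\qquad\begin{bmatrix}K&0\\0&\tilde K\end{bmatrix}.
$$

Its words are the pairs $(v,\tilde v)$ of corresponding words. Hence (b) holds exactly when $|v|^2-|\tilde v|^2$ vanishes identically on both resulting subspaces. This can be checked from the Gram matrices of bases. $\Box$

*Remark.* In (ii), the small gain condition is needed only for $K_h$. If $z$ or $\xi$ is scalar, then $K_h$ is absent, and the least order is the McMillan degree of $M$ without any gain assumption. The reduction in Case 4 of [7] is then minimal.

## 7 Preliminary Results on Structured Uncertainty

### 7.1 A Lower Bound on the Order

Select $m$ scalar components of the output, denoted here by $y_1,\dots,y_m$. For a given $T$, write

$$
\|y_i\|_\delta=\Big(\frac1\delta\int_T^{T+\delta}y_i^2\,dt\Big)^{1/2}.
$$

**Definition 3.** A vector $\rho\in\mathbf R^m$ is a *saturated rate* of $\mathcal B$ if there are $T>0$ and $(u,y)\in\mathcal B$, with $u=0$ after $T$, such that for each $i$:

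- $\|y_i\|_\delta\to\rho_i$ as $\delta\downarrow0$;
- $\|\hat y_i\|_\delta\le\|y_i\|_\delta$ for all $\delta>0$ and all $(u,\hat y)\in\mathcal B$ with $\hat y=y$ on $[0,T]$.

**Lemma 3.** *If the saturated rates of $\mathcal B$ contain a nonempty open subset of $\mathbf R^m$, then every model with behaviour $\mathcal B$ has order at least $m$, whatever the number and sizes of its blocks.*

*Proof.* Consider such a model of order $n$, scaled so that $\|D\|<1$. Regard $x\in\mathbf R^n$ as a constant function, and define

$$
\gamma_i(x)=\sup_\Delta\big\|\big(C_2x+D_2\Delta(I-D\Delta)^{-1}C_1x\big)_i\big\|_{\mathbf L_2[0,1]}.\tag{11}
$$

The supremum is over block diagonal causal linear contractions. Each $\gamma_i$ is a finite seminorm, so $\gamma:\mathbf R^n\to\mathbf R^m$ is Lipschitz. Its range has measure zero if $n<m$. It therefore suffices to prove that $\rho=\gamma(x(T))$ for an admissible trajectory realizing the pair in Definition 3.

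Continue this trajectory from time $T$ by closing the loop on $[T,T+\delta]$ with a time-rescaled copy of $\Delta$. On this interval, $K$ has norm at most $\|D\|+O(\delta)$. For small $\delta$ there is thus a unique continuation, and it is admissible. Uniformly in $\Delta$, it has $\|\xi\|_\delta=O(1)$ and $x(t)=x(T)+O(\delta)$. Hence $\|\hat y_i\|_\delta$ differs by $O(\delta)$ from the norm in (11) at $x(T)$. Saturation gives $\gamma_i(x(T))\le\rho_i$.

For the reverse inequality, draw an edge $j\to l$ if the block $D_{lj}$ of $D$ is nonzero. Draw an edge $j\to y_i$ if the row $d_i'$ of $D_2$ belonging to $y_i$ is nonzero on block $j$. Let $\mathcal I$ be the set of blocks from which $y_i$ can be reached. We claim that $S_j(T)=0$ for all $j\in\mathcal I$.

Suppose $S_j(T)>0$, and take a shortest path $j=j_1\to\dots\to j_L\to y_i$. Continue from time $T$ with $\xi=v+\epsilon\Gamma z$. Here $v$ is a constant vector in block $j_1$, and $\Gamma$ is a constant block diagonal contraction supported on blocks $j_2,\dots,j_L$. Since the path is shortest, the direct contribution of $v$ to $y_i$ is

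$$
d_i'(I-\epsilon\Gamma D)^{-1}v=\epsilon^{L-1}d_i'\,\Gamma_{j_L}D_{j_Lj_{L-1}}\cdots\Gamma_{j_2}D_{j_2j_1}v+O(\epsilon^L).
$$

Suitable $v$, rank one blocks of $\Gamma$, and small $\epsilon$ make this nonzero. Multiplying $v$ by a large constant gives $|\hat y_i(T+)|>\rho_i$. The continuation is admissible for a short time because $S_j(T)>0$. This contradicts saturation and proves the claim.

By causal interpolation, the original trajectory satisfies $\xi_j=\Delta_jz_j$ on $[T,T+\delta]$ for $j\in\mathcal I$, with causal linear contractions $\Delta_j$. Set the other $\Delta_j$ to zero. The signals $y_i$ and $z_j$, $j\in\mathcal I$, have direct feedthrough only from blocks in $\mathcal I$. Thus, after rescaling time, $y_i$ is given by the expression in (11) with the actual state $x(t)$ in place of $x$. Since $x(t)\to x(T)$, we obtain $\rho_i\le\gamma_i(x(T))$. $\Box$

### 7.2 An Undecidable Integral Inequality

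If $q$ is a linear map or a quadratic form on $\mathbf R^d\times\mathbf R^d$, we write $q[x]$ for $q(x,\dot x)$. The space $H^1$ consists of the absolutely continuous functions with square integrable derivative.

**Lemma 4.** *Given an integer polynomial $\mathcal P$ in $\nu$ variables, one can compute $d$ and rational $d\times d$ matrices $A_j$ and $R_j>0$, $j=1,2$, with the following property. Put*

$$
q_j[x]=(\dot x-A_jx)'R_j^{-1}(\dot x-A_jx)-2x_1\dot x_1 .
$$

*Then $\mathcal P$ has no zero in $\mathbf N^\nu$ if and only if*

$$
\int_0^tq_{\sigma(s)}[x]\,ds\ge0\tag{12}
$$

*for all $t>0$, all measurable $\sigma$ with values in $\{1,2\}$, and all $x\in H^1$ with $x(0)=0$.*

*Proof.* Let $\alpha(t)$ and $\beta(t)$ be the times spent by $\sigma$ in modes 1 and 2 up to time $t$. Call a function of $(\sigma,t)$ *realizable* if it equals $\ell'p(t)$, where $\dot p=L_\sigma p$ and $\ell,p(0),L_1,L_2$ are rational. Rational constants and $\sin\beta$ are realizable. The realizable functions are effectively closed under sums, products, and integration against $d\alpha$ or $d\beta$. These operations use, respectively, direct sums, tensor products and one additional coordinate.

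Let $\ell_0,\dots,\ell_{\nu+1}$ be the Lagrange polynomials for the nodes $0,\dots,\nu+1$, and let $\Omega(\alpha)=\prod_{j=0}^{\nu+1}(\alpha-j)$. Define the realizable functions

$$
\mu_i=\int_0^t\ell_i(\alpha)\,d\beta\quad(0\le i\le\nu),\qquad
E=\int_0^t\Omega(\alpha)^2d\beta+\int_0^t\sin^2\!\beta\,d\alpha+(\alpha(t)-\nu-1)^2 .
$$

We claim that, for a computable polynomial $\Lambda_0$,

$$
\operatorname{dist}\big(\mu,\pi\mathbf N^{\nu+1}\big)\le\Lambda_0(t)\sqrt E.\tag{13}
$$

If $E\ge1/16$, this follows from a polynomial bound on $|\mu|$. Otherwise $|\alpha(t)-\nu-1|<1/4$. For each $j=0,\dots,\nu$, averaging against $d\alpha$ gives a time $s_j\le t$ with

$$
\alpha(s_j)\in[j+\tfrac14,j+\tfrac34],\qquad\sin^2\beta(s_j)\le2E .
$$

Let $N_j$ be the integer nearest to $\beta(s_j)/\pi$. The $N_j$ are nonnegative and nondecreasing, and $|\beta(s_j)-\pi N_j|\le\frac\pi2\sqrt{2E}$. Put $s_{-1}=0$, $N_{-1}=0$ and $s_{\nu+1}=t$.

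On $[s_{j-1},s_j]$, for $0\le j\le\nu+1$, we have $|\alpha-j|\le3/4$. Hence $|\alpha-j|\le4^{\nu+1}|\Omega(\alpha)|$ there, and $|\ell_i(\alpha)-\ell_i(j)|\le C|\Omega(\alpha)|$ for a computable $C$. By the Cauchy–Schwarz inequality,

$$
|\mu_i-\beta(s_i)+\beta(s_{i-1})|\le C\sqrt{tE}.
$$

Comparing $\mu_i$ with $\pi(N_i-N_{i-1})$ proves (13).

Let $\mathcal P^h(\mu_0,\dots,\mu_\nu)$ be the homogenization of $\mathcal P$ in the variable $\mu_0$, and put

$$
Q(\mu)=\mathcal P^h(\mu)^2+(\mu_0-3)^2 .
$$

A nearest point $\mu^*\in\pi\mathbf N^{\nu+1}$ satisfies $|\mu^*|\le2|\mu|$. By (13) and the mean value theorem, we can compute an integer polynomial $\Lambda$ with $|Q(\mu)-Q(\mu^*)|\le\Lambda(t)\sqrt E$. Define the realizable function

$$
\varphi=\ell_{\nu+1}(\alpha)^2\Big(Q(\mu)+\Lambda(t)^2E-\tfrac12\Big).
$$

If $\mathcal P$ has no zero, then $Q\ge1$ on $\pi\mathbf N^{\nu+1}$. The bracket is then at least $\frac12-\Lambda\sqrt E+\Lambda^2E\ge\frac14$, so $\varphi\ge0$ for every $\sigma$.

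If $\mathcal P(n_1,\dots,n_\nu)=0$, put $n_0=1$. For $i=0,\dots,\nu$ in turn, use mode 2 for time $\pi n_i$ and then mode 1 for time one. Afterwards remain in mode 2. Before this final phase, $\varphi\,d\beta=0$. During it, $E=0$ and $\mu_i=\pi n_i$, so $\varphi=(\pi-3)^2-\frac12<0$.

Realize $\varphi$ and the constant 1 by a common system $\dot p=L_\sigma p$. After a rational change of basis, $p(0)$ is the first unit vector. Let $Y_1=0$, and choose a rational symmetric $Y_2$ with $p'Y_2p=\varphi\cdot1$. For an integer $\theta>\max_j(\|L_j\|+\|Y_j\|)$, set

$$
A_j=L_j'-\theta I,\qquad R_j=-A_j-A_j'-Y_j>0 .
$$

Then $\hat p=e^{-\theta t}p$ solves $\dot{\hat p}=A_\sigma'\hat p$ and tends to zero. Differentiating $|\hat p|^2$ gives

$$
W(\sigma,t):=\int_0^t\hat p'R_\sigma\hat p\,ds=1-|\hat p(t)|^2-\int_0^te^{-2\theta s}\varphi\,d\beta .
$$

Thus $W\le1$ for all $\sigma$ and $t$ if and only if $\mathcal P$ has no zero.

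Finally, let $\bar\sigma(s)=\sigma(t-s)$ and $e=\dot x-A_{\bar\sigma}x$. Then $x_1(t)=\int_0^t\hat p(t-s)'e(s)\,ds$. The Cauchy–Schwarz inequality shows that $W(\sigma,t)$ is the supremum of $x_1(t)^2/\int_0^te'R_{\bar\sigma}^{-1}e$ over $e\neq0$. Hence (12) holds for $\bar\sigma$, $t$ and all $x$ exactly when $W(\sigma,t)\le1$. $\Box$

## 8 Main Results on Structured Uncertainty

Let $N[x]=4|x|^2+|\dot x|^2$. Multiply the forms of Lemma 4 by a common positive rational so that $|q_j|\le N$. Define

$$
\Pi_1=N+\tfrac12(q_1-q_2),\qquad\Pi_2=N-\tfrac12(q_1-q_2),\qquad\Pi_3=N-\tfrac12(q_1+q_2).
$$

These forms are positive semidefinite and satisfy

$$
\Pi_1+\Pi_2=2N,\qquad\Pi_j-\Pi_3=q_j\quad(j=1,2).\tag{14}
$$

By completing squares and using the four squares theorem, we can compute rational linear maps $F_j$ with $\Pi_j[x]=|F_j[x]|^2$.

For $m\ge1$, define a model $\Sigma_m$ with a scalar input and $5+m$ blocks. Its states are $r\in\mathbf R$, $x^i\in\mathbf R^d$ and $w_i\in\mathbf R$, for $i=1,\dots,m$. Its uncertainty inputs are

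$$
\xi_1=(\zeta,\chi,v^1,\dots,v^m),\qquad\xi_2=(a_0,a_1,a_2),\qquad\xi_3,\dots,\xi_{5+m},
$$

where $v^i\in\mathbf R^d$ and all other entries are scalar. Its equations are

$$
\begin{aligned}
&\dot r=-r+\zeta,\qquad\dot x^i=-x^i+v^i,\qquad\dot w_i=-w_i+x^i_1,\\
&z_1=u,\qquad z_2=(2r,\ \zeta-r,\ \chi),\\
&z_3=(a_0,a_1,a_1,F_1[x^1],\dots,F_1[x^m]),\\
&z_4=(a_0,a_2,a_2,F_2[x^1],\dots,F_2[x^m]),\\
&z_5=(a_0,F_3[x^1],\dots,F_3[x^m]),\\
&z_{5+i}=(\zeta,\chi,w_i),\qquad y_j=\xi_j\quad(3\le j\le5+m).
\end{aligned}
$$

Substituting $\dot x^i=-x^i+v^i$ puts these equations in the form (1). Let $\Sigma_m^0$ be obtained by deleting all entries involving $x^i$, $v^i$ or $w_i$. It has one state and does not depend on $\mathcal P$. Let $\Sigma$ and $\Sigma^0$ be the five-block models obtained from $\Sigma_1$ and $\Sigma_1^0$ by deleting block 6, the output $y_6$ and the state $w_1$.

All these models have Hurwitz state matrices, and $z_j$ depends on $\xi_l$ only for $l<j$. Scaling block $j$ by $\epsilon^j$, for small $\epsilon$, shows that they are well posed and robustly stable.

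**Theorem 3.** *If $\mathcal P$ has no zero in $\mathbf N^\nu$, then $\Sigma$ is equivalent to $\Sigma^0$, and $\Sigma_m$ is equivalent to $\Sigma_m^0$.*

*If $\mathcal P$ has a zero in $\mathbf N^\nu$, then $\Sigma$ is not equivalent to $\Sigma^0$. Moreover, every well-posed model equivalent to $\Sigma_m$ has order at least $m$, whatever its real coefficients and the number and sizes of its blocks.*

*Proof.* Put $\varrho=(r^2+\sum_i|x^i|^2)^{1/2}$. The state equations and (14) give

$$
|z_2|^2+\sum_iN[x^i]=|\xi_1|^2-\Big(\frac d{dt}-3\Big)\varrho^2,\tag{15}
$$

$$
|z_3|^2+|z_4|^2=2|\xi_2|^2+2\sum_iN[x^i].\tag{16}
$$

Taking all $v^i=0$ shows that the behaviour of $\Sigma_m^0$ is contained in that of $\Sigma_m$.

**Case 1: $\mathcal P$ has no zero.** Given an admissible trajectory of $\Sigma_m$, we construct one of $\Sigma_m^0$, marked by hats, with the same $u$ and $y$. Set $\hat r=\varrho$ and $\hat\zeta=\dot\varrho+\varrho$. Where $\varrho>0$,

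$$
\hat\zeta=\Big(r\zeta+\sum_i(x^i)'v^i\Big)\Big/\varrho,
$$

and $\hat\zeta=0$ almost everywhere on $\{\varrho=0\}$. Thus $|\hat\zeta|\le|\xi_1|$, and we may define $\hat\chi=(|\xi_1|^2-\hat\zeta^2)^{1/2}$. Put $\psi=\sum_i\min(\Pi_1[x^i],\Pi_2[x^i])$, and choose

$$
\hat a_0^2=a_0^2+\psi,\qquad\hat a_j^2=a_j^2+\tfrac12\Big(\sum_i\Pi_j[x^i]-\psi\Big)\quad(j=1,2).
$$

By (14) and (15),

$$
|\hat\xi_1|=|\xi_1|,\qquad|\hat z_2|^2-|z_2|^2=|\hat\xi_2|^2-|\xi_2|^2=\sum_iN[x^i].
$$

Also $|\hat z_3|=|z_3|$ and $|\hat z_4|=|z_4|$. Hence $S_1,\dots,S_4$ are unchanged. Next,

$$
\hat S_5(t)-S_5(t)=\sum_i\int_0^t\min(q_1[x^i],q_2[x^i])\,ds\ge0
$$

by Lemma 4, with $\sigma$ selecting the smaller form for each $i$.

Finally, $|\hat z_{5+i}|^2\ge\zeta^2+\chi^2+|v^i|^2$. The filter from $v^i$ to $w_i$ has gain at most one, so $\hat S_{5+i}\ge S_{5+i}$. The new trajectory is admissible. The same construction applies to $\Sigma$ and $\Sigma^0$.

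**Case 2: $\mathcal P$ has a zero.** We construct input-output pairs that determine the internal trajectory up to signs, and then apply Lemma 3.

By Lemma 4, there are $t_*$ and $\sigma$ such that $\mathcal Q(x)=\int_0^{t_*}q_\sigma[x]$ takes a negative value on $\{x\in H^1[0,t_*]:x(0)=0\}$. Give this space the squared norm $\int_0^{t_*}N[x]+|x(t_*)|^2$. The bounded form $\mathcal Q$ is a nonnegative form minus a multiple of $x_1(t_*)^2$. Its negative spectral subspace is therefore one dimensional. Let $-\lambda<0$ be the corresponding eigenvalue and $\bar x$ an eigenvector. Then $\bar x_1(t_*)\ne0$.

For $T>t_*$, extend $\bar x$ by

$$
\bar x(t)=\bar x(t_*)\frac{\sinh2(T-t)}{\sinh2(T-t_*)}\qquad(t_*\le t\le T),
$$

and by zero after $T$. This extension uniquely minimizes $\int_{t_*}^TN[x]$ for its boundary values, and the minimum is $2|\bar x(t_*)|^2\coth2(T-t_*)$. Let $\vartheta=1$ on $[0,t_*]$ and $\vartheta=\frac12\tanh2(T-t_*)$ on $(t_*,T]$. It follows that

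$$
\mathcal Q(x)+\lambda\int_0^T\vartheta N[x]\ge0\qquad\text{whenever }x(0)=x(T)=0,\tag{17}
$$

with equality exactly for the multiples of $\bar x$.

Let $\bar w(t)=\int_0^te^{s-t}\bar x_1(s)\,ds$. The contribution of $[t_*,T]$ to $e^T\bar w(T)$ is nonzero and tends to zero as $T\downarrow t_*$. We can therefore fix $T$ so that $\bar w(T)\ne0$.

For $\kappa\in(0,\infty)^m$, define a *reference trajectory* by

$$
v^i=\kappa_i(\dot{\bar x}+\bar x),\quad\zeta=\chi=0,\quad\xi_2=0,\quad u=|\xi_1|,\quad\xi_j=|z_j|\ \ (j\ge3).
$$

It has $x^i=\kappa_i\bar x$, all its $S_j$ vanish, and $u=0$ after $T$.

Consider any admissible trajectory with the same $u$, and with the same $y$ on $[0,T]$. Put $S=2S_1+2S_2+S_3+S_4$. By (15) and (16),

$$
\dot S=2u^2-y_3^2-y_4^2-2\Big(\frac d{dt}-3\Big)\varrho^2 .
$$

Multiplying by $e^{-3t}$ and integrating gives

$$
e^{-3T}\big(S(T)+2\varrho(T)^2\big)+3\int_0^Te^{-3t}S\,dt=\int_0^Te^{-3t}(2u^2-y_3^2-y_4^2)\,dt .
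$$

The right side depends only on $(u,y)$, and the reference trajectory shows that it is zero. Hence $S_1,\dots,S_4$ vanish on $[0,T]$, and $\varrho(T)=0$. In particular, $|\xi_2|=|z_2|$, $|z_3|=y_3$ and $|z_4|=y_4$ almost everywhere on $[0,T]$. Now (16) gives

$$
|z_2|^2+\sum_iN[x^i]=|\kappa|^2N[\bar x].\tag{18}
$$

By (14), $\sum_iq_\sigma[x^i]\le|z_{2+\sigma}|^2-|z_5|^2$. Since $S_5(t_*)\ge0$,

$$
\sum_i\mathcal Q(x^i)\le\int_0^{t_*}\big(y_{2+\sigma}^2-y_5^2\big)=|\kappa|^2\mathcal Q(\bar x).
$$

Add to this the integral of $\lambda\vartheta$ times (18). Since $\bar x$ gives equality in (17), we obtain

$$
\sum_i\Big(\mathcal Q(x^i)+\lambda\int_0^T\vartheta N[x^i]\Big)+\lambda\int_0^T\vartheta|z_2|^2\le0 .
$$

By (17), $z_2=0$ and $x^i=\hat\kappa_i\bar x$ on $[0,T]$ for some constants $\hat\kappa_i$. By (18), $|\hat\kappa|=|\kappa|>0$.

So far only the first five blocks have been used. In particular, the reference pair cannot be produced with all $x^i=0$. Thus $\Sigma$ is not equivalent to $\Sigma^0$.

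Since $z_2=0$, we have $\zeta=\chi=0$ on $[0,T]$. Therefore

$$
0\le S_{5+i}(T)=(\hat\kappa_i^2-\kappa_i^2)\int_0^T\bar w^2 .
$$

As $|\hat\kappa|=|\kappa|$, it follows that $|\hat\kappa_i|=\kappa_i$ and $S_{5+i}(T)=0$ for all $i$.

After $T$, the conditions $u=0$ and $S_1(T)=0$ force $\xi_1=0$. Hence

$$
|z_{5+i}(t)|=\kappa_i|\bar w(T)|e^{T-t}\qquad(t>T).
$$

This equals the reference output $y_{5+i}$. Constraint (2) now shows that no continuation gives $y_{5+i}$ more energy on $[T,T+\delta]$ than the reference trajectory does. Thus $|\bar w(T)|\kappa$ is a saturated rate for the outputs $y_6,\dots,y_{5+m}$. These vectors fill $(0,\infty)^m$, and Lemma 3 completes the proof. $\Box$

In the next statement, the *minimal order* is the least order among all equivalent well-posed models, with any number of blocks.

**Corollary 1.** *Consider robustly stable models (1), (2) with rational coefficients and a scalar input, where $D\neq0$ is allowed.*

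*(i) For five-block models, equivalence to the fixed first order model $\Sigma^0$ is undecidable.*

*(ii) For seven-block models, it is undecidable whether the minimal order is at most one.*

*(iii) Let $\phi:\mathbf N\to\mathbf N$ be any function. If the number of blocks is unrestricted, no algorithm always returns an equivalent model of order at most $\phi(n_{\min})$, where $n_{\min}$ is the minimal order.*

*Proof.* By Theorem 3, each algorithm would decide Hilbert's tenth problem. For (i), apply it to $\Sigma$. For (ii), apply it to $\Sigma_2$. For (iii), fix $m>\max(\phi(0),\phi(1))$ and apply it to $\Sigma_m$. The returned model would have order less than $m$ exactly when $\mathcal P$ has no zero. $\Box$

## 9 Illustrative Examples

### 9.1 Example 1

Consider the one-block model with $\xi=(v_1,v_2)$ and

$$
\dot x=-2x+v_2,\qquad z=(u,x),\qquad y=v_1 .
$$

It is nondegenerate and robustly stable. Its state is controllable from $\xi$ and observable from $z$, so the decomposition of [7] retains it. However, $\mathcal Z$ and $\Xi$ are the first coordinate axes, $K_h=1/(s+2)$ and $n_*=0$. The model is equivalent to the static model $z=u$, $y=\xi$.

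### 9.2 Example 2

The first circuit model in [7] has scalar uncertainty, no feedthrough, and

$$
A=\begin{bmatrix}-2&-1\\-2&-3\end{bmatrix},\qquad\begin{bmatrix}B_1&B_2\end{bmatrix}=\begin{bmatrix}0.5&-0.5\\1&0\end{bmatrix},\qquad\begin{bmatrix}C_1\\C_2\end{bmatrix}=I .
$$

It is nondegenerate, and $M$ has McMillan degree two. It is observed in [7] that the decomposition given there does not reduce this model. The remark after Theorem 2 shows that, under (2), no first order one-block model has the same behaviour, whatever the dimensions of its uncertainty.

## 10 Conclusions and Future Research

For one hard IQC and under the small gain condition, the classical realization theory has a complete counterpart. Minimal one-block models can be computed by linear algebra and, in the nondegenerate case, are unique up to explicit transformations. For structured uncertainty with feedthrough between blocks, equivalence is undecidable with five blocks and the minimal order is uncomputable with seven.

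The results do not settle the decidability of equivalence for two, three or four blocks, or for structured models with $D=0$. Time-invariant and real parametric uncertainties define different behaviours, and would need a separate analysis.
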